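# A sharp lower bound for CVaR of independent sums at levels up to 5%, and the boundedness of risk-averse multistage problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating the prices in a multistage problem can make the problem unbounded. Šmíd and Kozmík (2024) prevent this by a supermartingale condition, conjecture that a risk-adjusted condition suffices, and name as the obstacle a missing lower bound for the risk of independent sums. We give such a bound for CVaR. Let $D(X)=\mathrm{CVaR}_\alpha(X)-\mathbb EX$, where $\alpha$ is the mass of the tail. For $\alpha\le0.05$ and any independent integrable $X_1,\dots,X_n$, we prove that

$$D\Big(\sum_i X_i\Big)\ \ge\ \frac{\varphi(\Phi^{-1}(\alpha))}{\sqrt{\alpha(1-\alpha)}}\Big(\sum_i D(X_i)^2\Big)^{1/2},$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The constant is the best possible. At all other levels, we determine the best constant within a factor of 1.8. We then confirm the conjecture for one asset under nested mean-CVaR, with the risk taken on the holder's loss, and show that its asset-by-asset version fails for two. For any number of conditionally independent assets, the best constant is exactly the largest Euclidean norm of the premium-to-risk ratios that guarantees boundedness.

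## 1 Introduction

Multistage stochastic programs are seldom solved with their original random parameters. The underlying process is first replaced by a simpler one, and the replacement changes conditional expectations. If the parameters are prices, it may create gains that do not exist in reality. A program that allows unlimited positions then becomes unbounded.

Šmíd and Kozmík (2024) meet this difficulty in their smoothed quantization. Their Proposition 7 shows that a production and emission-trading problem with a nested mean-CVaR criterion is bounded if the discounted price is a supermartingale, and they alter the transition probabilities to achieve this. The condition ignores risk aversion. In their conclusions, they conjecture that a risk-adjusted condition, which would distort the approximation less, is enough. They observe that a general lower estimate for the risk of independent sums would serve for a proof, and that they know of none. We ask what the best such estimate is, and how far it allows their condition to be relaxed.

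Gains that survive a risk adjustment are studied as good deals (Jaschke and Küchler 2001) or $\rho$-arbitrage. Herdegen and Khan (2022) characterize their absence in one period by martingale measures, and by a Sharpe ratio when the returns are elliptical. The first criterion needs the whole distribution and the second needs a parametric family. We seek a criterion that needs only independence and two numbers per asset, its mean and its CVaR.

The natural form of the estimate is the square-root rule for aggregating risks. For independent normal summands, the excess of CVaR over the mean is the Euclidean norm of the individual excesses. The rule is known to be unreliable for other distributions (see Pfeifer and Strassburger 2008 for Value at Risk). Let $c_\alpha$ be the largest factor with which it remains a lower bound for all independent summands.

The $L^1$ Marcinkiewicz–Zygmund inequality shows that $c_\alpha>0$, but the passage through absolute deviations gives only the order $\alpha$. At $\alpha=1/2$, the problem concerns deviations from medians, treated by Tukey (1946); see Mattner (2003) for related optimal inequalities. At that level it reduces to the Khintchine inequality, so $c_{1/2}=1/\sqrt2$ by Szarek (1976). Refinements of this symmetric case continue to appear (Fang and Wang 2026; Yu 2026). For asymmetric summands, Slud (1977) bounds binomial tails from below by normal ones, with equal weights and integer thresholds. El Karoui and Jiao (2009) compute the skewness correction to the normal approximation of expected excesses, up to a remainder of undetermined sign. To our knowledge, $c_\alpha$ has not been determined at any level other than $1/2$.

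In this paper, we determine $c_\alpha$ for every $\alpha\le0.05$ (Theorem 2). This covers the usual levels:

$$c_{0.05}=0.473\ldots,\qquad c_{0.025}=0.374\ldots,\qquad c_{0.01}=0.267\ldots$$

As $\alpha\to0$, we have $c_\alpha\sim\sqrt{2\alpha\ln(1/\alpha)}$. The core of the result is an exact comparison: for $\alpha\le0.05$, every positively weighted sum of independent Bernoulli($\alpha$) variables has $\mathrm{CVaR}_\alpha$ at least that of the normal variable with the same mean and variance. Some restriction on the level is necessary, because the comparison fails at $\alpha=0.18$. A simpler bound holds at all levels (Theorem 1).

The proof takes a counterexample with the fewest summands. Deleting one summand shows that little probability can lie near the Value at Risk. This suffices to determine the sign of the error in Stein's normal approximation, which we use in the zero-bias form of Goldstein and Reinert (1997), as do El Karoui and Jiao (2009) and Yu (2026).

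Section 2 states the multistage problem. Section 3 reduces the lower bound to Bernoulli sums, Sect. 4 studies minimal counterexamples, and Sect. 5 finds the best constant. Section 6 returns to boundedness and Sect. 7 concludes. The analytic and numerical estimates are in the Appendix.

## 2 Risk-averse trading problem

Fix $\alpha\in(0,1)$ and put $q=1-\alpha$. For an integrable $X$, let

$$\mathrm{CVaR}_\alpha(X)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1\alpha\,\mathbb E(X-\tau)_+\Big\},\qquad D(X)=\mathrm{CVaR}_\alpha(X)-\mathbb EX. \tag{1}$$

CVaR is the average of the quantile function over $(q,1)$. It is monotone, subadditive and positively homogeneous (Rockafellar and Uryasev 2002).

Let $(\mathcal F_t)_{0\le t\le T}$ be a filtration with trivial $\mathcal F_0$, and let $0<\lambda\le1$. The mean-CVaR mappings and the nested criterion are

$$\sigma_t(X)=\mathbb E(X|\mathcal F_{t-1})+\lambda D(X|\mathcal F_{t-1}),\qquad \rho(C_0,\dots,C_T)=C_0+\sigma_1(C_1+\dots+\sigma_T(C_T)).$$

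Conditional quantities are computed from regular conditional distributions. Given adapted integrable prices $P_t\in\mathbb R^n_+$ and a discount factor $\varrho>0$, consider

$$\inf\ \rho(C_0,\dots,C_T),\qquad C_t=\varrho^t\big[P_t'(u_t-u_{t-1})+f_t\big],\quad u_t\in\mathbb R^n_+,\quad u_{-1}=0. \tag{2}$$

The policies are adapted, have integrable costs, and may be subject to further constraints. The term $f_t$ is the cost of all decisions other than the holdings $u_t$. We assume that $f_t\ge-H_t$, where $H_t\ge0$ is adapted, integrable, and the same for all policies. If $f\equiv0$ and there are no further constraints, we call (2) a *pure trading problem*.

Problem (39) of Šmíd and Kozmík (2024) has this form with $n=1$. There, $f_t$ is the cost of emissions minus the profit from production, and the production limits bound this profit by an integrable variable.

For $0\le t<T$, define the risk charge and the premium-to-risk ratio of asset $i$ by

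$$\delta^i_t=\lambda\varrho\,D(-P^i_{t+1}|\mathcal F_t),\qquad s^i_t=\frac{\big(\varrho\,\mathbb E(P^i_{t+1}|\mathcal F_t)-P^i_t\big)_+}{\delta^i_t}\in[0,\infty], \tag{3}$$

with $0/0=0$. The supermartingale condition says that $s_t=0$.

**Remark 1** The conjectured condition is printed as $P_t\ge\varrho\,\sigma_{t+1}(P_{t+1})$ in Šmíd and Kozmík (2024, Eq. (41)). Since $\sigma_{t+1}$ dominates the conditional mean, this literal form implies the supermartingale condition. The authors intend a weaker condition, which results from applying the risk mapping to the holder's loss: $P_t\ge-\varrho\,\sigma_{t+1}(-P_{t+1})$. We read the conjecture in this way. It is equivalent to $s_t\le1$.

## 3 CVaR of independent sums

**Definition 1** The constant $c_\alpha$ is the largest number such that

$$D\Big(\sum_{i=1}^nX_i\Big)\ge c_\alpha\Big(\sum_{i=1}^nD(X_i)^2\Big)^{1/2} \tag{4}$$

for all $n$ and all independent integrable $X_1,\dots,X_n$.

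Let $B_1,B_2,\dots$ be independent Bernoulli($\alpha$) variables, and put $\chi_i=(B_i-\alpha)/q$. Then $\mathbb E\chi_i=0$ and $D(\chi_i)=1$. The next Proposition shows that these variables are extremal. It uses the classical device of conditioning on two-point variables (cf. Tukey 1946; Mattner 2003).

**Proposition 1** *Let $X_1,\dots,X_n$ be independent and integrable, and let $d_i=D(X_i)$. Then*

$$D\Big(\sum_iX_i\Big)\ge D\Big(\sum_id_i\chi_i\Big)\ge\max_id_i. \tag{5}$$

*The first inequality is an equality for $X_i=d_i\chi_i$. The second is an equality if $n=2$.*

**Proof** We may assume that $\mathbb EX_i=0$ and $X_i=F_i^{-1}(U_i)$, where $F_i^{-1}$ is the quantile function and the $U_i$ are independent and uniform on $(0,1)$. Put $B_i=\mathbf 1\{U_i>q\}$. Then $\mathbb E(X_i|B_1,\dots,B_n)=d_i\chi_i$. By (1) and Jensen's inequality, taking a conditional expectation does not increase $D$. This gives the first inequality, and conditioning on a single $B_i$ gives the second.

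If $n=2$ and $d_1\ge d_2$, then $d_1\chi_1+d_2\chi_2$ takes its largest values on $\{B_1=1\}$, where its mean is $d_1$. □

For two summands, the maximum is therefore the best lower estimate in terms of $d_1$ and $d_2$. The difficulty lies in many summands. Put

$$z=\Phi^{-1}(q),\qquad G_\alpha=\frac{\varphi(z)}{\sqrt{\alpha q}}.$$

**Proposition 2** *We have $c_\alpha=c_{1-\alpha}$. If $\alpha\le1/2$, then*

$$c_\alpha\le\min\Big\{G_\alpha,\ \frac1{\sqrt2},\ \frac{1+\alpha}{\sqrt3}\Big\}.$$

**Proof** With the level shown as a subscript, $\alpha D_\alpha(X)=qD_q(-X)$. This gives the symmetry.

Now take $X_i=\chi_i$. The sums $n^{-1/2}\sum_{i\le n}\chi_i$ converge to $N(0,\alpha/q)$ in the Wasserstein distance, for which $D$ is continuous. Since $D=\varphi(z)/\alpha$ for a standard normal variable, we get $c_\alpha\le G_\alpha$. The case $n=2$ gives $1/\sqrt2$. For $N=B_1+B_2+B_3$, the choice $\tau=1$ in (1) gives $\mathrm{CVaR}_\alpha(N)\le1+3\alpha-\alpha^2$. Hence $D(\chi_1+\chi_2+\chi_3)\le1+\alpha$. □

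## 4 Critical sums

By a *Bernoulli sum* we mean $S=\sum_{i\le n}a_i(B_i-\alpha)$ with all $a_i>0$. With $d_i=qa_i$, it equals $\sum_i d_i\chi_i$ and has variance $(\alpha/q)\sum_i d_i^2$. Let $m>0$. By Proposition 1, $c_\alpha\ge m\sqrt{\alpha/q}$ if and only if

$$\mathrm{CVaR}_\alpha(S)\ge m\sqrt{\operatorname{Var}S} \tag{6}$$

for all Bernoulli sums.

**Definition 2** A Bernoulli sum is *$m$-critical* if it has variance one, violates (6), and has the fewest summands among the sums that violate (6).

To prove (6), it suffices to show that no $m$-critical sum exists. For such a sum $S$, let $\tau$ attain the minimum in (1), and put

$$\Pi=\mathbb E(S-\tau)_+,\qquad Y_i=S-a_iB_i,\qquad w_i=\alpha qa_i^2=\alpha d_i^2/q .$$

Then $\sum_i w_i=1$, and $Y_i$ is independent of $B_i$. Further, put

$$\omega_i(x)=\frac{(x+a_i-\tau)_+-(x-\tau)_+}{a_i},\qquad \beta_i=\mathbb E\,\omega_i(Y_i),\qquad y_i=\frac{md_i}{1+\sqrt{1-w_i}}. \tag{7}$$

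The function $\omega_i$ equals $0$ up to $\tau-a_i$, equals $1$ from $\tau$ on, and is affine in between.

**Proposition 3** *An $m$-critical sum satisfies, for every $i$,*

$$\Pi<\alpha(m-\tau),\qquad d_i<m, \tag{8}$$

$$1-\frac\alpha q\,y_i\ \le\ \frac{\beta_i}\alpha\ \le\ 1+y_i. \tag{9}$$

**Proof** We have $\tau+\Pi/\alpha=\mathrm{CVaR}_\alpha(S)<m$. Together with (5), this gives (8).

Fix $i$ and omit it. Let $\Pi_0=\mathbb E(Y-\tau)_+$ and $\Pi_1=\mathbb E(Y+a-\tau)_+$. Since $\Pi=q\Pi_0+\alpha\Pi_1$ and $\Pi_1-\Pi_0=a\beta$,

$$\Pi_0=\Pi-\alpha a\beta,\qquad \Pi_1=\Pi+qa\beta .$$

Deleting the $i$-th summand leaves $Y+\alpha a$. By minimality,

$$\mathrm{CVaR}_\alpha(Y+\alpha a)\ge m\sqrt{1-w}=m-\alpha ay .$$

We bound the same CVaR from above by inserting the thresholds $\tau+\alpha a$ and $\tau-qa$ into (1):

$$m-\alpha ay\le\tau+\alpha a+\frac{\Pi_0}\alpha<m-a(\beta-\alpha),$$

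$$m-\alpha ay\le\tau-qa+\frac{\Pi_1}\alpha<m+\frac{qa}\alpha(\beta-\alpha).$$

These two inequalities give (9). □

We shall also use the zero-bias identity. For a locally Lipschitz $g$,

$$\mathbb E\,Sg(S)=\sum_i\alpha qa_i\,\mathbb E\big[g(Y_i+a_i)-g(Y_i)\big]=\sum_iw_i\,\mathbb E\int_0^1g'(Y_i+a_iu)\,du. \tag{10}$$

Our first bound combines Proposition 3 with the spectral argument that Latała and Oleszkiewicz (1994) gave for random signs.

**Theorem 1** *For every $\alpha\in(0,1)$, we have $c_\alpha\ge\sqrt{2\alpha q(1-\alpha q)}$.*

**Proof** Denote the right-hand side by $\gamma$. Put $m=\gamma\sqrt{q/\alpha}$ and $\theta=\sqrt{1-\gamma^2}$, and note that $\theta\ge1-\alpha q$. Suppose that $S$ is $m$-critical.

By (8), $w_i<\gamma^2$ and $\alpha y_i\le\alpha m^2/(1+\theta)=q(1-\theta)$. By (9), $\alpha\theta\le\beta_i\le1-q\theta$. Hence

$$\beta_i(1-\beta_i)\ge\alpha q\theta\ge\gamma^2/2\qquad\text{for all }i.$$

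Expand $F=(S-\tau)_+$ in the orthonormal basis $\prod_{i\in A}\big((B_i-\alpha)/\sqrt{\alpha q}\big)$, with coefficients $\hat F(A)$. Then

$$\hat F(\{i\})^2=w_i\beta_i^2,\qquad \sum_{A\ni i}\hat F(A)^2=w_i\,\mathbb E\,\omega_i(Y_i)^2\le w_i\beta_i .$$

Summing over $i$ gives

$$\sum_iw_i\beta_i\ge\sum_A|A|\hat F(A)^2\ge2\operatorname{Var}F-\sum_iw_i\beta_i^2 .$$

By (10), $\operatorname{Var}F=\sum_i w_i\beta_i-\tau\Pi-\Pi^2$. Therefore

$$\sum_iw_i\beta_i(1-\beta_i)\le2\Pi(\Pi+\tau)\le\frac{\big(q\Pi+\alpha(\Pi+\tau)\big)^2}{2\alpha q}=\frac{\alpha\,\mathrm{CVaR}_\alpha(S)^2}{2q}<\frac{\gamma^2}2,$$

which is a contradiction. □

## 5 The best constant

**Theorem 2** *Let $\alpha\le0.05$. Then $c_\alpha=G_\alpha$. Equivalently, every Bernoulli sum satisfies*

$$\mathrm{CVaR}_\alpha(S)\ge\frac{\varphi(z)}\alpha\sqrt{\operatorname{Var}S}.$$

Before the proof, we derive two identities and estimate their terms. Let $Z$ be standard normal and let $\bar\Phi=1-\Phi$. Put

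$$h=\frac\varphi{\bar\Phi},\qquad e(x)=h(x)-x,\qquad R=\frac\Phi\varphi,$$

$$L(x)=\mathbb E(Z-x)_+=\bar\Phi(x)e(x),\qquad K(x)=\frac{L(x)L(-x)}{\varphi(x)}.$$

The letter $e$ always denotes this mean excess function. Lemma 1 in the Appendix lists the properties of these functions that we use. In particular, $R'(x)=1+xR(x)=L(-x)/\varphi(x)$.

Until the end of the proof, $\alpha\le0.05$, $m=h(z)=\mathrm{CVaR}_\alpha(Z)$, and $S$ is $m$-critical. We have $\max(0,-\tau)\le\Pi<\alpha(m-\tau)$. Moreover, $\alpha(m-\tau)\le L(\tau)$ by (1) applied to $Z$. Thus

$$-z<-\alpha m/q<\tau<m,\qquad \Pi<L(\tau). \tag{11}$$

For a continuous, piecewise smooth $k$, define

$$\Delta_ik(x)=\int_0^1k(x+a_iu)\,du-qk(x)-\alpha k(x+a_i)=a_i\int_0^1(q-u)\,k'(x+a_iu)\,du. \tag{12}$$

Note that $\mathbb Ek(S)=\mathbb E[qk(Y_i)+\alpha k(Y_i+a_i)]$ for each $i$.

For the first identity, take

$$g(x)=\begin{cases}L(\tau)R(x),&x\le\tau,\\1-L(-\tau)R(-x),&x\ge\tau,\end{cases}\qquad k(x)=g'(x)=\begin{cases}L(\tau)R'(x),&x\le\tau,\\L(-\tau)R'(-x),&x\ge\tau.\end{cases}$$

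Both functions are continuous, $k(\tau)=K(\tau)$, and $xg(x)-k(x)=(x-\tau)_+-L(\tau)$. By (10),

$$\Pi-L(\tau)=\sum_iw_i\,\mathbb E\,\Delta_ik(Y_i). \tag{13}$$

For the second identity, take

$$\tilde g(x)=R(-\tau)-R(-\max(x,\tau)),\qquad \tilde k(x)=R'(-\max(x,\tau))-R'(-\tau).$$

Then $\tilde g'=\tilde k+R'(-\tau)\mathbf 1_{(\tau,\infty)}$ and $x\tilde g(x)-\tilde k(x)=(x-\tau)_+/h(\tau)$. By (10),

$$\frac\Pi{h(\tau)}=\sum_iw_i\big[R'(-\tau)\beta_i+\mathbb E\,\Delta_i\tilde k(Y_i)\big]. \tag{14}$$

The terms of these sums are estimated by means of

$$\nu_i(x)=\frac{qd_i\,e(x)}{1+d_i\,e(x)},$$

$$Q_i=\frac{40}{81}\,qd_i\,(1+0.065d_i^2)\Big[\big(1-\alpha(1+y_i)\big)\Big(\sqrt{\frac\pi2}+\frac{88}{135}d_i\Big)-\frac{2\alpha d_i}q-2\alpha m(1+y_i)\Big]. \tag{15}$$

**Proposition 4** *For every $i$,*

$$\mathbb E\,\Delta_ik(Y_i)\ge L(\tau)Q_i-\beta_iK(\tau)\nu_i(\tau), \tag{16}$$

$$\mathbb E\,\Delta_i\tilde k(Y_i)\ge-\beta_iR'(-\tau)\nu_i(\tau). \tag{17}$$

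**Proof** See Appendix B. □

The positive term in (16) reflects the skewness of the summands. The negative term is the loss caused by probability near or above $\tau$. Lemma 2 in the Appendix compares them:

$$e(x)\,Q_i\ge(1+y_i)K(x)\nu_i(x),\qquad z\le x\le m. \tag{18}$$

**Proof of Theorem 2** By Proposition 2, it suffices to show that the $m$-critical sum $S$ cannot exist.

*Case $\tau\le z$.* We have $R'(x)e(x)=R'(x)R'(-x)h(x)$. The product $R'(x)R'(-x)$ is even and log-convex, $h$ is increasing, and $|\tau|\le z$ by (11). Hence $R'(\tau)e(\tau)\le R'(z)e(z)$. Since also $e(\tau)\ge e(z)$,

$$\alpha R'(\tau)\nu_i(\tau)\le\alpha R'(z)\nu_i(z)=\frac{K(z)\nu_i(z)}{e(z)}.$$

Using $K(\tau)=L(\tau)R'(\tau)$ together with (9), (16) and (18), we obtain

$$\mathbb E\,\Delta_ik(Y_i)\ge L(\tau)\Big[Q_i-(1+y_i)\frac{K(z)\nu_i(z)}{e(z)}\Big]\ge0 .$$

By (13), $\Pi\ge L(\tau)$, which contradicts (11).

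*Case $z<\tau<m$.* Put $r=\bar\Phi(\tau)/\alpha\in(0,1)$, $b_i=\beta_i/\alpha$ and $\nu_i=\nu_i(\tau)$. Then $L(\tau)=\alpha r\,e(\tau)$. By (16) and (18),

$$\mathbb E\,\Delta_ik(Y_i)\ge\alpha K(\tau)\,\nu_i\,[r(1+y_i)-b_i].$$

So (11) and (13) give

$$\sum_iw_i\,\nu_i\,[r(1+y_i)-b_i]<0. \tag{19}$$

By (14), (17) and $R'(-\tau)=e(\tau)/h(\tau)$, we have $\Pi\ge e(\tau)\sum_i w_i\beta_i(1-\nu_i)$. With (11), this gives

$$\sum_iw_i\,[b_i(1-\nu_i)-r]<0. \tag{20}$$

Adding $3(1-r)$ times (20) to (19), we get $\sum_i w_i\Gamma_i(b_i)<0$, where

$$\Gamma_i(b)=\nu_i[r(1+y_i)-b]+3(1-r)[b(1-\nu_i)-r].$$

We show that $\Gamma_i\ge0$ on the interval (9), which is the required contradiction. As $\Gamma_i$ is affine, only the endpoints need checking. Omit $i$. By Lemma 3 in the Appendix,

$$0<\nu<\frac12,\qquad y\ge\frac{2.4\,\nu}{1-\nu},\qquad \frac\alpha q\,y\le\frac{0.2\,\nu}{1-\nu}. \tag{21}$$

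At the upper endpoint,

$$\Gamma(1+y)\ge(1-r)\,[y(3-4\nu)-4\nu]\ge0,$$

because $2.4(3-4\nu)\ge4(1-\nu)$ for $\nu\le1/2$.

At the lower endpoint $b=1-\alpha y/q$, we have $b\le1$ and $b(1-\nu)\ge1-1.2\nu$. Hence

$$\Gamma(b)\ge r\nu y+3(1-r)^2-4.6(1-r)\nu .$$

Write $1-r=\zeta\nu$. Since $\nu<1/2$, we have $r/(1-\nu)\ge\min(1,2-\zeta)$. By (21),

$$\Gamma(b)/\nu^2\ge\min\{3\zeta^2-4.6\zeta+2.4,\ \ 3\zeta^2-7\zeta+4.8\}>0,$$

as both discriminants are negative. □

**Remark 2** By symmetry, $c_\alpha=G_\alpha$ also for $\alpha\ge0.95$. For $0.05\le\alpha\le0.95$, the ratio of $G_\alpha$ to the bound of Theorem 1 is $(h(z)+h(-z))/\sqrt{2(1-\alpha q)}$. The numerator is even and convex in $z$, so the ratio is at most $2.172/\sqrt{1.5}<1.8$.

**Remark 3** The threshold $0.05$ cannot be raised to $0.18$. At that level, three summands give $(1+\alpha)/\sqrt3<0.682<G_\alpha$. At $\alpha=0.2$, the level in the computations of Šmíd and Kozmík (2024), we have $0.518<c_\alpha<0.693<G_\alpha$.

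## 6 Application

We now determine how far the condition $s_t=0$ can be relaxed in Problem (2).

**Theorem 3**

(i) *Suppose that, for each $t<T$, the components of $P_{t+1}$ are conditionally independent given $\mathcal F_t$, and that almost surely*

$$\|s_t\|_1\le1\qquad\text{or}\qquad\|s_t\|_2\le c_\alpha .$$

*Then Problem (2) is bounded from below. In particular, for $n=1$ the condition $s_t\le1$ suffices.*

(ii) *For $n=1$ and $\lambda<1$, a pure trading problem is bounded from below only if $s_t\le1$ almost surely for all $t<T$.*

(iii) *For every $\gamma>c_\alpha$, there is an unbounded pure trading problem with $T=1$, finitely many independent, positive and bounded prices, and $\|s_0\|_2<\gamma$.*

**Proof** (i) For an $\mathcal F_t$-measurable $u\ge0$, put $v^i=\delta^i_tu^i$. Apply (4) and (5) to the conditional distribution of the variables $-\lambda\varrho u^iP^i_{t+1}$. Together with Hölder's inequality, this gives

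$$P_t'u+\varrho\,\sigma_{t+1}(-P_{t+1}'u)\ \ge\ -s_t'v+\max\{\|v\|_\infty,\ c_\alpha\|v\|_2\}\ \ge\ 0. \tag{22}$$

For a feasible policy, define

$$W_T=C_T,\quad W_t=C_t+\sigma_{t+1}(W_{t+1}),\qquad N_T=\varrho^TH_T,\quad N_t=\varrho^tH_t+\sigma_{t+1}(N_{t+1}).$$

The variables $N_t$ are integrable and do not depend on the policy. We claim that

$$W_t\ge-\varrho^tP_t'u_{t-1}-N_t .$$

For $t=T$, this follows from $P_T'u_T\ge0$. If the claim holds for $t+1$, then monotonicity and subadditivity give

$$\sigma_{t+1}(W_{t+1})\ge\varrho^{t+1}\sigma_{t+1}(-P_{t+1}'u_t)-\sigma_{t+1}(N_{t+1}).$$

Adding $C_t$ and using (22) proves the claim for $t$. Thus $\rho(C_0,\dots,C_T)=W_0\ge-N_0$.

(ii) Suppose that $E=\{s_t>1\}$ has positive probability. Hold $M\mathbf 1_E$ units at time $t$ and nothing at other times. Then

$$W_t=M\varrho^t\mathbf 1_E\,\big[P_t+\varrho\,\sigma_{t+1}(-P_{t+1})\big],$$

which is negative on $E$ and zero elsewhere. For $X\le0$, we have $\sigma_j(X)\le(1-\lambda)\mathbb E(X|\mathcal F_{j-1})$. Hence $W_0\le(1-\lambda)^t\,\mathbb EW_t$, which tends to $-\infty$ as $M\to\infty$.

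(iii) Choose $\gamma'\in(c_\alpha,\gamma)$. By Proposition 1, there is a vector $d\ge0$ with $\|d\|_2=1$ and $D(\sum_i d_i\chi_i)<\gamma'$. Put

$$\varrho P^i_1=2+\gamma-\chi_i,\qquad P^i_0=2+\gamma-\lambda\gamma'd_i .$$

Then $s_0=\gamma'd$. Buying $Md$ at time $0$ and selling at time $1$ gives the value $M\lambda\,[D(\sum_i d_i\chi_i)-\gamma']$, which tends to $-\infty$. □

The case $n=1$ of (i) confirms the conjecture in the reading of Remark 1. It needs only subadditivity and an integrable bound on the production profits. With several assets, the size of $c_\alpha$ matters. At $\alpha=0.05$, for instance, $\|s_t\|_2\le0.473$ guarantees boundedness for any number of conditionally independent assets, and $\|s_t\|_2\le0.474$ does not.

**Example 1** The condition $s_t^i\le1$ cannot be checked asset by asset. Take $n=2$, $T=1$, $\varrho P_1^i=2-\chi_i$ and $P_0^i=2-\lambda s$ with $1/2<s\le1$. Each asset alone gives a bounded problem. By Proposition 1, holding $M$ units of both gives the value $M\lambda(1-2s)$, so the joint problem is unbounded.

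**Example 2** Šmíd and Kozmík (2024) use $\alpha=0.2$, $\lambda=0.5$ and volatility $0.439$. If the conditional distribution of the price is lognormal with this volatility, then

$$D(-P_{t+1}|\mathcal F_t)=\Big(1-\frac{\Phi(-z-0.439)}{\alpha}\Big)\mathbb E(P_{t+1}|\mathcal F_t)\approx0.50\,\mathbb E(P_{t+1}|\mathcal F_t).$$

The discounted conditional mean may then exceed the current price by about one third. The supermartingale condition allows no excess.

**Remark 4** Suppose that the coordinates of the price process are independent Markov processes and that the coverings are rectangular. Then both the cell probabilities and the smoothing distributions in Proposition 3(ii) of Šmíd and Kozmík (2024) factorize. The smoothed quantization therefore satisfies the independence assumption of Theorem 3(i).

## 7 Conclusions

For $\alpha\le0.05$, we have found the best constant in the square-root lower bound for CVaR of independent sums. The same constant is the radius of the largest Euclidean ball of premium-to-risk ratios that keeps Problem (2) bounded for any number of conditionally independent assets. An approximation whose ratios lie in this ball needs no adjustment to secure boundedness.

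We have not determined $c_\alpha$ for $0.05<\alpha<1/2$, where Theorem 1 and Proposition 2 give it within a factor of 1.8. The upper bound of Proposition 2 is exact at both ends of this range. Whether it is exact throughout remains open.

## A Auxiliary results

**Lemma 1**

(i) *The function $h$ is convex and $0<h'=he<1$. Hence $e$ is convex and decreasing, and $he$ is increasing.*

(ii) *The function $R$ and all its derivatives are positive and log-convex. Moreover,*

$$R'=1+xR,\qquad R''=R+xR',\qquad R'''=2R'+xR'',$$

$$R(-x)=\frac1{h(x)},\qquad R'(-x)=\frac{e(x)}{h(x)}=\frac{L(x)}{\varphi(x)}.$$

(iii) *For $x>0$, we have $1/e(x)<x+2/x$.*

(iv) *Let $\alpha\le0.05$, $m=h(z)$ and $\kappa=1/(1+\sqrt{1-\alpha m^2/q})$. Then $m\ge2.06$, $e(z)\le0.42$, and the following upper bounds hold.*

| Range | $\alpha m$ | $\alpha m^2$ | $\kappa$ |
|---|---|---|---|
| $\alpha\le0.05$ | 0.1032 | 0.2128 | 0.532 |
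| $\alpha\le0.025$ | 0.0585 | 0.1367 | 0.519 |

**Proof** Part (i) is due to Sampford (1953). Part (ii) follows from $R(x)=\int_0^\infty\exp(xv-v^2/2)\,dv$ and differentiation. Part (iii) restates $h(x)R'''(-x)=(x^2+2)e(x)-x>0$.

For (iv), both $\alpha m=\varphi(z)$ and $\alpha m^2=\varphi(z)h(z)$ decrease in $z\ge1$, the latter because its logarithmic derivative is $e(z)-z<0$. It remains to insert the values, to five decimals, $(z,m)=(1.64485,\,2.06271)$ at $\alpha=0.05$ and $(z,m)=(1.95996,\,2.33780)$ at $\alpha=0.025$. □

In the rest of the Appendix, we work in the setting of Sect. 5 and omit the index $i$. By (7) and (8),

$$0<d<m,\qquad md/2\le y\le\kappa md,\qquad \alpha(1+y)\le\alpha+\kappa\min\{\alpha md,\ \alpha m^2\}<1. \tag{23}$$

**Lemma 2** *Inequality (18) holds.*

**Proof** Write $Q=qdJ/2$, $e=e(x)$ and $K=K(x)$. We have to show that

$$J\,(1+de)\ge2(1+y)K. \tag{24}$$

We have $L(-x)=h(x)-\Phi(x)e$, $\Phi(x)\ge0.95$ and $1/h(x)>e$. Hence

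$$K=e\Big(1-\frac{\Phi(x)e}{h(x)}\Big)\le e\,(1-0.95e^2).$$

Also, $e\le0.42$ and $em\le e(z)h(z)<1$.

*Case $0.025\le\alpha\le0.05$.* By (23), $1-\alpha(1+y)$ is at least $0.95-0.055d$ and at least $0.8367$. So the square bracket in (15) is at least

$$1.2533\,(0.95-0.055d)+0.6518\cdot0.8367\,d-0.1053d-0.2064-0.2265d\ \ge\ 0.984+0.144d .$$

Multiplying by $\frac{80}{81}(1+0.065d^2)$ gives $J\ge(0.97+0.14d)(1+0.065d^2)$.

Let $z_0$ and $m_0$ be the values of $z$ and $m$ at $\alpha=0.025$. Then $em\le e(z_0)m_0\le0.884$. By the convexity of $e$,

$$e\ge e(m_0)\ge e(z_0)+e'(z_0)(m_0-z_0)=e(z_0)^2m_0>0.33 .$$

The function $e(1-0.95e^2)$ increases for $0\le e\le0.42$, so $2K\le0.70$. Moreover,

$$2yK\le2\cdot0.532\cdot0.884\,(1-0.95\cdot0.33^2)\,d\le0.85d .$$

The left-hand side of (24) minus the right-hand side is therefore at least

$$(0.97+0.14d)(1+0.065d^2)(1+0.33d)-0.70-0.85d\ \ge\ 0.27-0.39d+0.109d^2+0.029d^3 .$$

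Since $d(d-1.2)^2\ge0$, this is at least $0.27-0.432d+0.178d^2$. That quadratic has a negative discriminant.

*Case $\alpha\le0.025$.* In the same way, the square bracket in (15) is at least

$$1.2533\,(0.975-0.0304d)+0.6518\cdot0.904\,d-0.0513d-0.117-0.1419d\ \ge\ 1.104+0.357d .$$

So $J\ge(1.09+0.35d)(1+0.065d^2)$. The right-hand side of (24) is at most $2e+1.04d$. It suffices to show that

$$(1.09+0.35d)(1+0.065d^2)(1+de)-2e-1.04d\ge0 .$$

This expression is affine in $e$, so we check $e=0$ and $e=0.42$. At $e=0$, using $d(d-2)^2\ge0$, it is at least

$$1.09-0.69d+0.07d^2+0.022d^3\ge1.09-0.778d+0.158d^2 .$$

At $e=0.42$, it is at least $0.25-0.233d+0.147d^2$. Both quadratics have negative discriminants. □

**Lemma 3** *If $z<\tau<m$, then (21) holds.*

**Proof** Put $\xi=d\,e(\tau)$. Then $0<\xi<h(\tau)e(\tau)<1$, so $0<\nu<1/2$. Furthermore,

$$\frac\nu{1-\nu}=\frac{q\xi}{1+\alpha\xi}\in[0.9\,\xi,\ \xi].$$

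By (23) and Lemma 1(iv), $y\ge m\xi/(2e(\tau))\ge2.4\,\xi$. By Lemma 1(iii), $1/e(\tau)\le1/e(m)<m+2/m$. Hence

$$\frac\alpha q\,y\le\frac\kappa q\,\alpha(m^2+2)\,\xi\le\frac{0.532\cdot0.3128}{0.95}\,\xi\le0.18\,\xi .$$

These bounds give (21). □

## B Proof of Proposition 4

Write $\nu=\nu(\tau)$. We estimate $\Delta k$ and $\Delta\tilde k$ on three intervals and then take expectations.

*Step 1: $x\ge\tau$.* As $R''$ is positive and increasing, (12) gives

$$\Delta\tilde k(x)\ge-a\int_0^q(q-u)R''(-\tau-au)\,du=-q\Big[R'(-\tau)-\frac{R(-\tau)-R(-\tau-d)}d\Big].$$

By convexity, $h(\tau+d)\ge h(\tau)(1+d\,e(\tau))$. Hence

$$\frac{R(-\tau)-R(-\tau-d)}d\ge\frac{R'(-\tau)}{1+d\,e(\tau)} .$$

It follows that $\Delta\tilde k(x)\ge-R'(-\tau)\nu$ and $\Delta k(x)=L(-\tau)\Delta\tilde k(x)\ge-K(\tau)\nu$.

*Step 2: $x\le\tau-a$.* Here $\Delta\tilde k(x)=0$ and

$$\Delta k(x)=L(\tau)\,a\int_0^1(q-u)R''(x+au)\,du .$$

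By Lemma 1(ii), the logarithmic derivative of $R''$ on $(-\infty,m]$ is at most

$$\frac{R'''(m)}{R''(m)}=m+\frac{2R'(m)}{R''(m)}\le m+\frac2m .$$

Since $a<m/q$, the values of $R''(x+au)$ for $u\in[1-3\alpha,1]$ differ by a factor of at most $\exp(3\alpha(m^2+2)/q)<\exp(1)<4$. The weight $q-u$ has integral $2\alpha^2$ over $[1-3\alpha,q]$ and integral $-\alpha^2/2$ over $[q,1]$. So the interval $[1-3\alpha,1]$ contributes a nonnegative amount.

As $8q/9\le1-3\alpha$, we may keep only the integral over $[0,8q/9]$. Substituting $u=qv$, we get

$$\Delta k(x)\ge L(\tau)\psi(x),\qquad \psi(x)=\frac{40}{81}\,qd\ \mathbb ER''(x+dV),$$

where $V$ has density $\frac{81}{40}(1-v)$ on $[0,8/9]$. The function $\psi$ is convex on $\mathbb R$.

*Step 3: $\tau-a<x<\tau$.* Here

$$(\Delta k)''(x)=\frac{k'(x+a)-k'(x)}a-qk''(x)-\alpha k''(x+a)\le0,$$

because $k'(x+a)\le0\le k'(x)$ and $k''\ge0$ away from $\tau$. The same holds for $\tilde k$. Thus $\Delta k$ and $\Delta\tilde k$, being continuous, are concave on $[\tau-a,\tau]$.

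*Step 4: expectations.* Let $\ell$ be any tangent line of $L(\tau)\psi$. For all real $x$,

$$\Delta\tilde k(x)\ge-R'(-\tau)\,\nu\,\omega(x),\qquad \Delta k(x)\ge\ell(\min(x,\tau))-\big(\ell(\tau)+K(\tau)\nu\big)\,\omega(x).$$

Indeed, Steps 1 and 2 give both inequalities outside $(\tau-a,\tau)$. On that interval, the left-hand sides are concave and the right-hand sides are affine. The first inequality yields (17).

In the second inequality, use $\mathbb E\min(Y,\tau)=-\alpha a-\Pi_0$, where $\Pi_0=\mathbb E(Y-\tau)_+\le\Pi$. Take the tangent at

$$\bar x=-\frac{\alpha a+\Pi_0+\beta\tau}{1-\beta},$$

which is well defined because $\beta<1$ by (9) and (23). This gives

$$\mathbb E\,\Delta k(Y)\ge L(\tau)(1-\beta)\psi(\bar x)-\beta K(\tau)\nu . \tag{25}$$

By (9) and (11), $|\beta-\alpha|\le\alpha y$ and $|\tau|<m$. With (8), we get

$$\Pi_0+\beta\tau\le\alpha m+(\beta-\alpha)\tau\le\alpha m(1+y). \tag{26}$$

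*Step 5: the positive term.* We have $R''(0)=\sqrt{\pi/2}$ and $R'''(0)=2$. By log-convexity, $R''(x)\ge\sqrt{\pi/2}\,\exp(\eta x)$ with $\eta=\sqrt{8/\pi}$.

Direct integration gives $\mathbb EV=44/135$, $\operatorname{Var}V=944/18225$ and $\mathbb E(V-\mathbb EV)^3=0.006\ldots>0$. Since $\exp(x)\ge1+x+x^2/2+x^3/6$,

$$\mathbb E\exp\big(\eta d\,(V-\mathbb EV)\big)\ge1+\frac4\pi\cdot\frac{944}{18225}\,d^2\ge1+0.065d^2 .$$

Applying $\exp(x)\ge1+x$ to the remaining factor, we obtain

$$\mathbb ER''(\bar x+dV)\ge(1+0.065d^2)\Big(\sqrt{\frac\pi2}+\frac{88}{135}d+2\bar x\Big).$$

Multiply by $\frac{40}{81}qd(1-\beta)$, and use (26), $a=d/q$ and $\beta\le\alpha(1+y)$. The result is $(1-\beta)\psi(\bar x)\ge Q$. With (25), this proves (16). □
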